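# Randomization Tests with Staggered Adoption When the Design Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests of the hypothesis of no treatment effect when $K$ of $n$ units adopt treatment one after another. Each adopter is assumed to be drawn from the untreated units with probabilities proportional to a function of their observed characteristics. The function belongs to a known convex class that is bounded above and away from zero. It may change after every adoption in response to the past, so it cannot be estimated. We construct a randomized test that is valid in finite samples for any placebo statistic and any outcomes. Our main result determines when ignorance of the design is costless. Suppose that the class is fixed, $K\to\infty$, and a fixed fraction of the units remains untreated. Consider local alternatives that shift each adopter's statistic by a constant, the statistics being otherwise arbitrary apart from moment conditions. A valid test can match the power of the infeasible test that knows the design against all such alternatives if and only if the fat-shattering dimension of the class at scale $\epsilon/\sqrt K$ is $o(n)$ for every $\epsilon>0$. The condition holds for all bounded monotone single-index hazards in fixed dimension. For hazards with Hölder exponent $p$ in dimension $d$, it holds if and only if $K=o(n^{2p/d})$. We also treat a single adopter and bound the smallest detectable effect for every class.

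## 1 Introduction

This paper studies randomization inference for observational panels in which units take up a treatment at different dates. The placebo test of Abadie et al. (2010) ranks a statistic computed for the treated unit among the same statistics computed for the controls. It is valid if every unit was equally likely to be treated. Shaikh and Toulis (2021) observed that staggered adoption offers a way to relax this requirement. If adoption times are independent and follow a Cox model, then later adoptions identify the probability with which each unit would have been first. Weighting the placebo test by estimates of these probabilities makes it asymptotically valid.

Their test uses one adopter and relies on a model that must hold throughout the sample period. They discuss the use of several adopters and of nonparametric hazards in their Remarks 3.3 and 3.4, but pursue neither. Estimation is a basic obstacle to going further. Jurisdictions imitate one another and respond to common shocks, so the rule that selects the tenth adopter may differ from the rule that selected the first. In that case there is one observation per rule.

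We show that the design need not be estimable. We assume that each adopter is selected with probabilities proportional to some member of a known convex class $\mathcal F$ of functions with values in $[1,\Gamma]$. A different member may be used at each adoption, and it may depend on everything that has happened before. At each adoption, we solve a linear program that assigns normal scores to the untreated units. The scores follow the placebo statistics as closely as possible, subject to the adopter's score being nearly standard normal under every member of $\mathcal F$. Summing the adopters' scores gives a test that is valid in finite samples (Theorem 3.1).

Our main result, Theorem 3.2, concerns power. We consider local alternatives that shift each adopter's statistic by a constant, with $K\to\infty$ and a fixed fraction of the units left untreated. Let $v$ be the fat-shattering dimension of a fixed class $\mathcal F$. If $v(\epsilon/\sqrt K)=o(n)$ for every $\epsilon>0$, then our test, suitably tuned, is asymptotically at least as powerful as the infeasible test that sums the same statistics and knows every adoption probability. This holds for every array of statistics that satisfies two moment conditions, with no model for the outcomes. If the condition fails, then there are characteristics and outcomes for which every valid test is strictly less powerful than the infeasible test. Thus the complexity of the design is paid for with untreated units rather than with adopters. Theorem 3.3 gives the corresponding result for a single adopter and i.i.d. statistics. Theorem 3.4 bounds the smallest detectable shift for any class.

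Most design-based work on staggered adoption takes the design as known; see Athey and Imbens (2022), Roth and Sant'Anna (2023), Zhang and Zhao (2025) and Chen (2026). Methods for unknown designs typically estimate them, as in Barber and Janson (2022) and Heng et al. (2026), or match similar units, as in the risk set matching of Li et al. (2001). Inexact matching can invalidate randomization tests (Guo and Rothenhäusler, 2023; Jin, 2026). The closest precedent for our sufficiency result is Hirshberg and Wager (2021). They show that balancing a Donsker class of regression functions gives efficient estimators from i.i.d. data. We balance possible designs instead, leave the outcomes unmodeled, obtain validity in finite samples, and prove that our condition is necessary. Section 4.3 describes the origins of the other ingredients.

Section 2 sets out the model, and Section 3 presents the test and the results. Section 4 discusses implementation and examples, and Section 5 concludes. All proofs are in the Appendix.

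## 2 Setup and Notation

There are $n$ units, indexed by $\mathbb N=\{1,\dots,n\}$. We use the first $K$ adoptions, where $K$ is chosen in advance. They occur at times $T_{(1)}<\dots<T_{(K)}$, and the adopters are $I_1,\dots,I_K$. The $k$th risk set is $\mathcal R_k=\mathbb N\setminus\{I_1,\dots,I_{k-1}\}$.

Let $X_{i,k}$ be the observed characteristics of unit $i$ just before $T_{(k)}$. They lie in an arbitrary set $\mathcal X$ and may include past outcomes and the treatment status of other units. Let $Y^{(n)}$ be the observed panel of outcomes, and let $Y^{(n)}(\infty)$ be the panel that would have been observed had no unit adopted. The null hypothesis is
$$H_0:\ Y^{(n)}=Y^{(n)}(\infty).$$

**Assumption 2.1** (*Class of hazards*). $\mathcal F$ is a known convex set of functions from $\mathcal X$ to $[1,\Gamma]$ that contains the constant function $1$.

**Assumption 2.2** (*Adoption*). There are $\sigma$-fields $\mathcal G_1\subseteq\dots\subseteq\mathcal G_K$ such that $Y^{(n)}(\infty)$, $T_{(k)}$, $(X_{i,k})_{i}$ and $I_1,\dots,I_{k-1}$ are $\mathcal G_k$-measurable. For some $\mathcal G_k$-measurable $f_k\in\mathcal F$,
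$$P\{I_k=i\mid\mathcal G_k\}=\omega_{i,k}=\frac{f_k(X_{i,k})}{\sum_{l\in\mathcal R_k}f_k(X_{l,k})},\qquad i\in\mathcal R_k. \tag{1}$$

Nothing is assumed about the dates $T_{(k)}$ or about the relation among $f_1,\dots,f_K$. Convexity is no restriction: a convex combination of functions yields a mixture of the distributions (1), and the mixing variable can be placed in $\mathcal G_k$. Measurability of suprema and selections is taken for granted throughout.

For $i\in\mathcal R_k$, let $S_{i,k}$ be a placebo statistic, large values of which suggest that unit $i$ was affected at time $T_{(k)}$. It may be any function of $i$, $Y^{(n)}$, $I_1,\dots,I_{k-1}$, and the dates and characteristics at the first $k$ adoptions.

We measure the size of $\mathcal F$ as in Kearns and Schapire (1994). A class *shatters* $x_1,\dots,x_m$ at scale $\gamma$ if there are levels $r_1,\dots,r_m$ such that, for every $e\in\{-1,1\}^m$, some $f$ in the class satisfies $e_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The *fat-shattering dimension* $v(\gamma)=v_{\mathcal F}(\gamma)$ is the supremum of such $m$.

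A test has *level $\alpha$* if its rejection probability is at most $\alpha$ under every distribution that satisfies $H_0$ and Assumption 2.2. A sequence of tests is *asymptotically valid* if the supremum of these probabilities has limit superior at most $\alpha$. We write $\nu$ for the standard normal law, $\Phi$ for its distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Remark 2.1** (*The Cox model*). Under the assumptions and the distributional null hypothesis of Shaikh and Toulis (2021), the observed panel is independent of the adoption times given the characteristics. Then (1) holds with $Y^{(n)}$ included in $\mathcal G_1$ and $f_k(x)\propto\exp(x'\beta)$. The proof of Theorem 3.1 needs only this. It therefore covers their setting when a bound on $|x'\beta|$ is available. ∎

## 3 Main Results

We begin with the infeasible test that serves as our benchmark. Let $\mathrm{Var}_k$ denote the variance across $\mathcal R_k$ with weights $\omega_{i,k}$. If the weights were known, one could reject when
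$$\sum_{k\le K}\Big(S_{I_k,k}-\sum_{i\in\mathcal R_k}\omega_{i,k}S_{i,k}\Big)>z_{1-\alpha}\Big(\sum_{k\le K}\mathrm{Var}_k(S_{\cdot,k})\Big)^{1/2}. \tag{2}$$

A *shift alternative* is a distribution that satisfies Assumption 2.2 and
$$S_{i,k}=y_{i,k}+\tau\,1\{i=I_k\}, \tag{3}$$
where $\tau>0$ and the $y_{i,k}$ are $\mathcal G_k$-measurable. In particular, the $y_{i,k}$ may be arbitrary constants. Section 4.1 explains how (3) arises from a constant treatment effect. A *local alternative* with parameters $h,s>0$ is a sequence of shift alternatives with
$$\tau=\frac h{\sqrt K},\qquad \frac1K\sum_{k\le K}\mathrm{Var}_k(y_{\cdot,k})\xrightarrow{P}s^2,\qquad \max_{k\le K}\frac1{|\mathcal R_k|}\sum_{i\in\mathcal R_k}y_{i,k}^4=O_P(1).$$

In all results on power, $K=K_n\le(1-\kappa)n$ for a fixed $\kappa>0$, so that $\omega_{i,k}\le\Gamma/(\kappa n)$. If $K\to\infty$, the martingale central limit theorem shows that the power of (2) against a local alternative tends to $\Phi(h/s-z_{1-\alpha})$.

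We now construct the feasible test. Let $J$ be the smallest power of two with $J\ge n$. Divide $\mathbf R$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_J$ of $\nu$-measure $1/J$, and let $q_j$ be the mean of $\nu$ conditional on $\mathcal I_j$.

Consider $m$ units with characteristics $x_1,\dots,x_m$, and fix $\eta\in(0,1/2]$. An $m\times J$ array $a$ whose rows are probability vectors is *balanced* if
$$\sum_i a_{ij}=\frac mJ\quad\text{and}\quad\Big|\sum_i f(x_i)\Big(a_{ij}-\frac1J\Big)\Big|\le\frac{\eta m}J\qquad\text{for all }j\text{ and all }f\in\mathcal F. \tag{4}$$
The constant array is balanced. The *normal score* of unit $i$ is $b_i(a)=\sum_ja_{ij}q_j$. For $y\in\mathbf R^m$, define
$$V(y)=\max\Big\{\frac1m\sum_iy_i\,b_i(a):\ a\text{ balanced}\Big\}. \tag{5}$$
Ties are broken by a fixed rule that does not use the identity of the adopter. The test has two further tuning parameters, $\sigma,\delta>0$.

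**Algorithm 3.1.** For $k=1,\dots,K$:

- **Step 1.** Using only the characteristics, partition $\mathcal R_k$ into the fewest strata such that every $f\in\mathcal F$ is within $\delta$ of its stratum means, in root mean square over $\mathcal R_k$. The choice $\delta=\Gamma$ gives a single stratum.
- **Step 2.** Independently draw $t$ uniform on $[\sigma^2,2\sigma^2]$ and standard normal variables $\xi_i$. Set $\tilde S_i=S_{i,k}+\sqrt t\,\xi_i$.
- **Step 3.** In each stratum, solve (5) with $y=\tilde S$.
- **Step 4.** Draw $j$ from the adopter's row of the solution. Draw $Z_k$ from $\nu$ conditional on $\mathcal I_j$.

Let $\hat p_n=1-\Phi\big(K^{-1/2}\sum_k(Z_k-2\eta)\big)$ and $\phi_n=1\{\hat p_n<\alpha\}$.

**Theorem 3.1.** *If Assumptions 2.1–2.2 and $H_0$ hold, then $E[\phi_n]\le\alpha$ for all $n$ and $K$, all placebo statistics, and all $\eta\in(0,1/2]$ and $\sigma,\delta>0$.*

The next theorem is our main result. It involves the condition
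$$v\big(\epsilon/\sqrt{K}\big)=o(n)\quad\text{for every }\epsilon>0. \tag{6}$$

**Theorem 3.2.** *Let $\mathcal F$ be fixed and satisfy Assumption 2.1. Let $K\to\infty$ with $K\le(1-\kappa)n$.*

*(a) If (6) holds, there are tuning sequences, depending only on $\mathcal F$, $\kappa$ and $(K_n)$, such that*
$$\liminf_{n\to\infty}E[\phi_n]\ge\Phi(h/s-z_{1-\alpha})$$
*for every choice of placebo statistics and every local alternative.*

*(b) If (6) fails, there are placebo statistics and a local alternative against which every asymptotically valid sequence of tests $\phi_n'$ satisfies*
$$\liminf_{n\to\infty}E[\phi_n']<\Phi(h/s-z_{1-\alpha}).$$

The tests in (b) may use all of the data in any way. The bound in (a) cannot be raised uniformly over local alternatives, because it is the Neyman–Pearson bound when the $y_{i,k}$ are i.i.d. normal (Lemma A.6 with $H=\emptyset$).

The difficulty in (a) is that the $y_{i,k}$ are arbitrary, so the solution of (5) may look nothing like their ranks. We work with the value $V$ instead. To first order, the mean of $Z_k$ is $\tau$ times a Laplacian of $V$, and the random variance in Step 2 turns this Laplacian into an increment of the form $E[V(y+\sigma\xi)]-V(y)$. We bound the increment from below by mixing the optimal scores for $y$ with the noise $\xi$. The mixture is balanced on average, and (6) ensures that a small correction makes it balanced for the realized noise. This yields, approximately,
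$$E[V(y+\sigma\xi)]\ge\sqrt{V(y)^2+\sigma^2},$$
from which the constant $1/s$ follows.

When $K=1$, condition (6) says that $v$ is finite at every scale. This is the condition that characterizes uniform Glivenko–Cantelli classes (Alon et al., 1997). The benchmark is now the infeasible first-adopter $p$-value of Shaikh and Toulis (2021),
$$p_n^*=\sum_i\omega_{i,1}1\{S_{i,1}\ge S_{I_1,1}\}.$$

**Theorem 3.3.** *Let $K=1$, and let $\mathcal F$ be fixed and satisfy Assumption 2.1. Consider shift alternatives in which $\tau$ is fixed and the $y_{i,1}$ are i.i.d. from a fixed law with an everywhere positive density and finite variance, independently of the characteristics, $f_1$ and $I_1$.*

*(a) If (6) holds, there are tuning sequences such that $\hat p_n-p_n^*\to0$ in probability under all of these alternatives.*

*(b) If (6) fails, then against one of them no asymptotically valid test has limiting power above $\alpha$.*

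Under these alternatives, the infeasible test is therefore recovered without observing any later adoption.

The last result does not require (6). Its constants do not depend on $\mathcal F$, which may therefore change with $n$. Let $\mathcal A(\tau)$ be the set of shift alternatives with shift $\tau$ and $\sum_{i\in\mathcal R_k}y_{i,k}^2\le2n$ for all $k$.

**Theorem 3.4.** *Let $\alpha<1/3$. There are $c,C>0$, depending only on $\alpha$, $\Gamma$ and $\kappa$, such that the following hold under Assumption 2.1 whenever $n\ge C$ and $K\le(1-\kappa)n$.*

*(a) Suppose $\eta\ge K^{-1/2}$, $v(c\eta)\le cn$ and $C\eta\le\tau\le c$. Then $\phi_n$, with $\sigma=1$ and a single stratum, has power at least $1-\alpha$ throughout $\mathcal A(\tau)$.*

*(b) Suppose either that $\tau\le c/\sqrt K$, or that $\tau\le c$ and $v(2\Gamma\tau)>n$. Then there are placebo statistics and a member of $\mathcal A(\tau)$ against which every level $\alpha$ test has power at most $2\alpha$.*

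**Remark 3.1** (*Censoring*). If fewer than $K$ adoptions occur by the end of the sample, each missing $Z_k$ may be replaced by an independent standard normal draw. Theorem 3.1 still holds, because censoring of $T_{(k)}$ is determined by $\mathcal G_k$. ∎

## 4 Implementation and Related Discussion

Only the adopter's stratum is needed in Step 3. Checking (4) amounts to maximizing a linear functional over $\mathcal F$. The tuning parameters affect power but not validity. The proof of Theorem 3.2 takes $\eta=\epsilon_n/\sqrt K$, $\sigma=\epsilon_n$ and $\delta=\epsilon_n^3$, where $\epsilon_n\to0$ sufficiently slowly.

### 4.1 Choice of $S_{i,k}$

Theorem 3.1 allows any statistic, including the ratio of prediction errors of Abadie et al. (2010). The results on power require (3).

Suppose that treatment adds $\tau$ to a unit's own outcome from adoption onward. Let $S_{i,k}$ be the average outcome of unit $i$ over a fixed number of periods starting at $T_{(k)}$, minus a forecast based on earlier outcomes. Then (3) holds, provided that no other adoption occurs in those periods. The forecast need not be accurate. Subtracting a common cross-sectional average, as in difference-in-differences, does not change the program (5).

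### 4.2 Choice of $\mathcal F$

A class that shatters $m$ points at scale $\gamma$ contains at least $e^{m/8}$ functions that are $\gamma$-separated in root mean square on those points, by the Gilbert–Varshamov bound. Entropy bounds therefore give bounds on $v$.

*Single-index hazards.* Fix $d$. Let $\mathcal F$ be the convex hull of the functions $\psi(x'\beta)$, where $\beta\in\mathbf R^d$ and $\psi:\mathbf R\to[1,\Gamma]$ is nondecreasing. Up to an affine transformation, these are mixtures of indicators of half-spaces. Their uniform entropy is thus $O(\gamma^{-r})$ for some $r<2$ (van der Vaart and Wellner, 1996, Theorem 2.6.9), and (6) holds for every $K\le n$. Both the coefficients and the link may change at every adoption with no loss of local power. The program (5) has finitely many constraints, indexed by $j$ and the subsets cut out by half-spaces.

*Cox hazards with many covariates.* Let $x$ and $\beta$ range over the unit ball of an infinite-dimensional Hilbert space. Let $\mathcal F$ be the convex hull of $1$ and the functions $\exp(1+x'\beta)$. Shattering $m$ points at scale $\gamma$ forces a Rademacher average of at least $\gamma$, and the contraction inequality bounds that average by $C/\sqrt m$. Orthonormal points show that this is sharp. Hence $v(\gamma)\asymp\gamma^{-2}$ as $\gamma\to0$, and (6) holds if and only if $K=o(n)$.

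*Smooth hazards.* Let $\mathcal F$ consist of the functions from $[0,1]^d$ to $[1,2]$ in a sufficiently large Hölder ball with exponent $p$. The standard entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1) and a grid of bump functions give $v(\gamma)\asymp\gamma^{-d/p}$. Thus (6) holds if and only if $K=o(n^{2p/d})$. By Theorem 3.4, for large $K$ the smallest shift that can be detected uniformly has order $K^{-1/2}+n^{-p/d}$.

### 4.3 Relationship to Other Methods

If $\mathcal F=\{1\}$ and the adjustments $\eta$ and $\sigma$ are omitted, then $1-\Phi(Z_1)$ is a randomized version of the $p$-value of Abadie et al. (2010). Firpo and Possebom (2018) keep the ranking of the units fixed and vary the weights. We change the ranking so that the weights hardly matter.

With $\eta=0$ and a finite-dimensional class, (5) is a discrete version of the transport problem of Carlier et al. (2016). It is closely related to the regression rank scores of Gutenbrunner and Jurečková (1992). Gibbs et al. (2025) use quantile regression duality to obtain conformal guarantees over a class of covariate shifts. Combining a sequence of conditional randomization tests is also used by Zhang and Zhao (2025).

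The inequality behind Theorem 3.2(a) is a version, for fixed outcomes and under balance constraints, of the theorem of Chernoff and Savage (1958) that normal scores are at least as efficient as means. Our lower bounds disguise an effect as confounding, as do those of Shah and Peters (2020).

## 5 Concluding Remarks

Randomization inference under staggered adoption does not require a stable or estimable design. A known class of hazards suffices for validity in finite samples. Condition (6) determines whether the power of the infeasible test can also be retained.

The results have limits. The power theory concerns constant shifts, and the lower bounds use least favorable characteristics. The test is randomized and requires the order of adoption to be observed. We have not studied its numerical performance, and the theory suggests that rich classes will require many untreated units.

## References

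Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105.

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

Athey, S. and Imbens, G. (2022). Design-based analysis in difference-in-differences settings with staggered adoption. *J. Econometrics* 226.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Ann. Statist.* 44.

Chen, X. (2026). Randomization inference on cell effects under absorbing treatment onset. arXiv:2610.02556.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29.

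Firpo, S. and Possebom, V. (2018). Synthetic control method: inference, sensitivity analysis and confidence sets. *J. Causal Inference* 6.

Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* 20.

Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation. arXiv:2601.13150.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kearns, M. and Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* 48.

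Li, Y. P., Propert, K. and Rosenbaum, P. (2001). Balanced risk set matching. *J. Amer. Statist. Assoc.* 96.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Arch. Math.* 8.

Roth, J. and Sant'Anna, P. (2023). Efficient estimation for staggered rollout designs. *J. Polit. Econ. Microecon.* 1.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shaikh, A. M. and Toulis, P. (2021). Randomization tests in observational studies with staggered adoption of treatment. *J. Amer. Statist. Assoc.* 116. arXiv:1912.10610.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

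Zhang, Y. and Zhao, Q. (2025). Multiple conditional randomization tests for lagged and spillover treatment effects. *Biometrika* 112.

## A Appendix

Let $\mathcal H_k$ be generated by $\mathcal G_k$ and the auxiliary random numbers used before the $k$th adoption. These numbers are independent of everything else, so (1) also holds given $\mathcal H_k$. Under $H_0$ and under (3), the variables $Z_1,\dots,Z_{k-1}$ are $\mathcal H_k$-measurable.

On $\mathbf R^m$, write $\langle u,w\rangle=m^{-1}\sum_iu_iw_i$ and $\|u\|^2=\langle u,u\rangle$. Let $\mathrm{sd}(u)$ be the norm of $u$ minus its mean. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are not normalized.

### A.1 Proof of Theorem 3.1

Condition on $\mathcal H_k$ and the draws in Step 2. Under $H_0$, the solutions in all strata are then fixed, and $I_k$ has law (1). Summing (4) over the strata and using $f_k\ge1$ gives
$$\Big|\sum_i\omega_{i,k}a_{ij}-\frac1J\Big|\le\frac\eta J\quad\text{for all }j.$$
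Therefore
$$(1-\eta)\nu\le P\{Z_k\in\cdot\mid\mathcal H_k\}\le(1+\eta)\nu. \tag{7}$$

By concavity, $2\Phi(2\eta)-1\ge2\eta(2\Phi(1)-1)\ge\eta$. Since $\Phi$ is log-concave, the ratio $\Phi(x+2\eta)/\Phi(x)$ is nonincreasing in $x$. For $u\ge0$, it follows that
$$P\{Z_k>u\mid\mathcal H_k\}\le(1+\eta)\Phi(-u)\le\frac{\Phi(2\eta)}{\Phi(0)}\Phi(-u)\le\Phi(2\eta-u).$$
For $u<0$,
$$P\{Z_k\le u\mid\mathcal H_k\}\ge(1-\eta)\Phi(u)\ge\frac{\Phi(-2\eta)}{\Phi(0)}\Phi(u)\ge\Phi(u-2\eta).$$

Thus $Z_k-2\eta$ is stochastically no larger than $\nu$ given $\mathcal H_k$. Replace these variables by independent standard normals one at a time, starting from $k=K$. No replacement lowers the rejection probability, which equals $\alpha$ at the end. ∎

### A.2 Auxiliary Lemmas

We use the following result, which is Theorem 1 of Mendelson and Vershynin (2003).

**Lemma A.1.** *There are absolute constants $c_0,C_0>0$ with the following property. For any $A\subseteq[-1,1]^m$ and $0<u<1$, every subset of $A$ that is $u$-separated in $\|\cdot\|$ has at most $(2/u)^{C_0v_A(c_0u)}$ elements. Here $A$ is viewed as a class of functions on $\{1,\dots,m\}$.*

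**Lemma A.2.** *Let Assumption 2.1 hold.*

*(i) If a convex class shatters $m$ points at scale $\gamma$ with levels $r$, then its restriction to those points contains $r+[-\gamma,\gamma]^m$.*

*(ii) For absolute constants $c,C>0$, we have $v_{\mathcal F-\mathcal F}(\gamma)\le Cv(c\gamma)$.*

*(iii) If $v$ is finite at every scale, the number of strata in Step 1 is at most a constant $L$ that depends only on $\mathcal F$ and $\delta$.*

*Proof.* (i) For $u\in\mathbf R^m$, the function that realizes the signs of $u$ satisfies $\sum_iu_i(f(x_i)-r_i)\ge\gamma|u|_1$. The support function of the convex hull of the $2^m$ realizing functions therefore dominates that of the cube.

(ii) Suppose that $\mathcal F-\mathcal F$ shatters $m$ points at scale $\gamma$. Restrict the finitely many members of $\mathcal F$ involved to these points, divide them by $\gamma$, and let $A$ be their convex hull. By (i), $A-A$ contains $\mathcal C=[-1,1]^m$. Hence $A+\mathcal C$ lies in a translate of $2(A-A)$. The inequality $\mathrm{vol}(A-A)\le4^m\mathrm{vol}(A)$ of Rogers and Shephard (1957) then gives $\mathrm{vol}(A+\mathcal C)\le8^m\mathrm{vol}(A)$. Since
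$$\int_{A+\mathcal C}\mathrm{vol}\big((A-x)\cap\mathcal C\big)\,dx=2^m\mathrm{vol}(A),$$
some set $(A-x)\cap\mathcal C$ has volume at least $4^{-m}$.

A $\|\cdot\|$-ball of radius $1/40$ has volume at most $(\sqrt{2\pi e}/40)^m\le8^{-m}$. The set therefore contains $2^m$ points that are $1/40$-separated. Lemma A.1 gives $m\le Cv(c\gamma)$.

(iii) By Lemma A.1, $\mathcal F$ has a $\delta/2$-net on $\mathcal R_k$ whose size is bounded in terms of $\mathcal F$ and $\delta$. Group the units by the values of the net functions, rounded to the nearest multiple of $\delta$. The number of groups is bounded. Every $f$ is within $\delta$ of a function that is constant on groups, and hence within $\delta$ of its group means. ∎

Call a stratum of size $m$ *$c$-admissible* if
$$m\ge1/c,\qquad\eta\ge m^{-2},\qquad v(c\eta)\le cm.$$
The next lemma says that independent scores that are balanced on average can be made balanced by a small change.

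**Lemma A.3.** *For every $\epsilon>0$ there is $c(\epsilon)>0$, depending only on $\epsilon$ and $\Gamma$, with the following property. In a $c(\epsilon)$-admissible stratum, let $W_1,\dots,W_m$ be independent, with laws $p_i$ that satisfy*
$$\sum_ip_i=m\nu,\qquad-\eta m\nu\le\sum_if(x_i)(p_i-\nu)\le\eta m\nu\quad\text{for all }f\in\mathcal F. \tag{8}$$
*Then there is a balanced array $a$, depending on $W$, with $E\|b(a)-W\|^2\le\epsilon^2$.*

*Proof.* **Discretization.** Choose a power of two $J_0$ such that replacing a standard normal variable by its conditional mean on $J_0$ equiprobable intervals has mean squared error at most $\epsilon^2/4$. For small $c(\epsilon)$ we have $J_0\le m\le J$, so $J_0$ divides $J$. Splitting columns evenly turns a balanced array with $J_0$ columns into one with $J$ columns and the same scores. We may therefore work with $J_0$ columns.

Let $U_i$ be the indicator vector of the interval that contains $W_i$. By (8), the array $E[U]$ is balanced and $E\|b(U)-W\|^2\le\epsilon^2/4$. Define $D(a,a')=m^{-1}\sum_i|a_i-a_i'|_1$. Then $\|b(a)-b(U)\|^2\le2\max_jq_j^2\,D(a,U)$. Fix $\lambda\in(0,1)$ with $56\lambda\max_jq_j^2\le\epsilon^2/4$. It suffices to find a balanced $a$ with $E[D(a,U)]\le28\lambda$.

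**A minimax problem.** Set $U'_{ij}=(1-\lambda)U_{ij}+\lambda/J_0$ and $u=E[U']$. Then $D(U,U')\le2\lambda$. The entries of $u$ are at least $\lambda/J_0$, and $u$ satisfies (4) with $(1-\lambda)\eta$ in place of $\eta$. Let $\mathcal D$ be the convex set of arrays
$$g_{ij}=\theta_j+\frac{J_0}{\lambda\eta}\psi_j(x_i),\qquad\theta_j\in\mathbf R,\quad\psi_j\in\mathcal F-\mathcal F.$$
Define
$$\Psi=\min_a\ \sup_{g\in\mathcal D}\ \frac1m\sum_i\big\{|a_i-U_i'|_1+g_i\cdot(a_i-u_i)\big\},$$
where $a$ ranges over all arrays whose rows are probability vectors. Since $0\in\mathcal D$, the minimizer satisfies $D(a,U')\le\Psi$.

Suppose that $\Psi\le1$. The minimizer has the same column sums as $u$, because $\theta$ is unrestricted. Taking $\psi_j=\pm(f-1)$ in one column and zero in the others gives $|\sum_if(x_i)(a_{ij}-u_{ij})|\le\lambda\eta m/J_0$. The minimizer is therefore balanced. If instead $\Psi>1$, then $u$ is balanced and $D(u,U')\le2\le2\Psi$.

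In both cases some balanced array is within $2\lambda+2\Psi$ of $U$. It remains to show that $E[\Psi]\le13\lambda$.

**Truncation.** The objective is affine in $g$, and it is convex and continuous in $a$ on a compact convex set. By the minimax theorem (Sion, 1958), we may fix $g$ and then minimize row by row. Let $\tilde g_i$ be $g_i$ minus the mean of its entries, so that $g_i\cdot(a_i-u_i)=\tilde g_i\cdot(a_i-u_i)$. Put $M=2J_0/\lambda$.

The choice $a_i=U_i'$ gives the value $\tilde g_i\cdot(U_i'-u_i)$. If $|\tilde g_i|_\infty\ge M$, there is a second choice. Start from $u_i$ and move mass $\lambda/J_0$ from the column where $\tilde g_i$ is largest to the column where it is smallest. This gives a value of at most $2-M\lambda/J_0=0$. The minimum is no larger than any convex combination of the available values, so
$$\Psi\le\sup_{g\in\mathcal D}\frac1m\sum_i\chi(\tilde g_i)\cdot(U_i'-u_i),\qquad\chi(z)=z\min\big\{1,(2-|z|_\infty/M)_+\big\}. \tag{9}$$
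In the norm $|\cdot|_\infty$, the map $\chi$ is bounded by $M$ and is $3$-Lipschitz. It is unchanged if the entries of $z$ are truncated to $[-2M,2M]$.

**Entropy.** In this step, $c'$ and $C'$ denote constants that depend only on $\epsilon$ and $\Gamma$. Each column of $\tilde g$ has the form $\theta+\rho\psi(x_i)$, with $\rho=2J_0/(\lambda\eta)$ and $\psi\in\mathcal F-\mathcal F$.

Neither truncation nor the addition of a fixed constant increases the fat-shattering dimension. For fixed $\theta$, Lemmas A.1 and A.2(ii) thus give a $\lambda/J_0$-net of the truncated columns with log-cardinality at most $C'v(c'\eta)$. Only $|\theta|\le\rho\Gamma+2M$ matters. A grid of spacing $\lambda/J_0$ on this range has at most $C'/\eta\le C'm^2$ points.

Hence there is a nonrandom set of arrays, with log-cardinality $\Lambda\le C'(\log m+v(c'\eta))$, that approximates every truncated $\tilde g$ to within $2\lambda/J_0$ in each column. Since $|U_i'-u_i|_1\le2$, this approximation changes the average in (9) by at most $12\lambda$. For each array in the set, the average consists of $m$ independent centered terms bounded by $2M$. Hoeffding's maximal inequality gives
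$$E[\Psi]\le12\lambda+2M\sqrt{2\Lambda/m}.$$
This is at most $13\lambda$ if $c(\epsilon)$ is small enough. ∎

**Lemma A.4.** *In any stratum, $\|b(a)\|\le1$ for balanced $a$, and $0\le V(y)\le\mathrm{sd}(y)$. In a $c(\epsilon)$-admissible stratum, for all $y\in\mathbf R^m$ and $\sigma>0$,*
$$E[V(y+\sigma\xi)]\ge\sqrt{V(y)^2+\sigma^2}-\epsilon\,(\mathrm{sd}(y)+\sigma).$$

*Proof.* The column sums in (4) imply that $\sum_ib_i(a)=0$ and $\|b(a)\|^2\le J^{-1}\sum_jq_j^2\le1$. The constant array has scores zero. This proves the first claims and allows us to assume that $y$ has mean zero.

Let $a^*$ solve (5). Draw $W_i^*$ from row $i$ of $a^*$ as in Step 4, independently across $i$ and independently of $\xi$. By (4), the laws of the $W_i^*$ satisfy (8). Set
$$W_i=\rho W_i^*+\sqrt{1-\rho^2}\,\xi_i,\qquad\rho=\frac{V(y)}{\sqrt{V(y)^2+\sigma^2}}.$$
The law of each $W_i$ is obtained from that of $W_i^*$ by the same Markov kernel, and this kernel preserves $\nu$. Hence the laws of the $W_i$ also satisfy (8). With $a$ given by Lemma A.3,
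$$E[V(y+\sigma\xi)]\ge E\langle y+\sigma\xi,b(a)\rangle\ge E\langle y+\sigma\xi,W\rangle-\epsilon(\|y\|+\sigma).$$
The last expectation equals $\rho V(y)+\sigma\sqrt{1-\rho^2}=\sqrt{V(y)^2+\sigma^2}$. ∎

For the next lemma, fix $k$, condition on $\mathcal H_k$, and drop the index $k$. Let $b_i(w)$ be the score of unit $i$ when Step 3 is run with input $w$. Define
$$d_i=E\big[b_i(y+\sqrt t\,\xi)\,\xi_i/\sqrt t\,\big].$$

**Lemma A.5.** *Consider a shift alternative with $\tau\le\sigma$.*

*(i) We have $d_i\ge0$, $|\mathcal R|^{-1}\sum_id_i^2\le\sigma^{-2}$, and*
$$E[Z]\ge\tau\sum_i\omega_id_i-\eta-2\tau^2/\sigma^2.$$
*For an absolute constant $C$, we also have $|E[Z]|+|E[Z^2]-1|\le C(\eta+\tau/\sigma)$ and $E[Z^4]\le C$.*

*(ii) Let $B$ be a $c(\epsilon)$-admissible stratum, and let $s_B$ be the standard deviation of $y$ on $B$. Then*
$$\frac1{|B|}\sum_{i\in B}d_i\ge\frac1{\sqrt{s_B^2+2\sigma^2}}-\frac{2\epsilon(s_B+2\sigma)}{\sigma^2}.$$

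*Proof.* (i) Optimality in (5) gives $\langle w-w',b(w)-b(w')\rangle\ge0$. So $b_i$ is nondecreasing in $w_i$, and $d_i\ge0$. By Cauchy–Schwarz, $d_i^2\le E[b_i^2]/\sigma^2$, and Lemma A.4 bounds the average.

Let $E_0$ refer to running the algorithm on $y$ in place of $S$, in which case (7) holds. Relative to that case, the law of $(t,I,\tilde S,Z)$ has density
$$\ell=\exp(\sqrt u\,\xi_I-u/2),\qquad u=\tau^2/t\le1.$$
Given $t$ and $I$,
$$E_0(\ell-1)^2=e^u-1\le2u,\qquad E_0(\ell-1-\sqrt u\,\xi_I)^2=e^u-1-u\le u^2.$$
Moreover, $E_0[Z\sqrt u\,\xi_I]=\tau\sum_i\omega_id_i$. By (7), $|E_0Z|\le\eta$, $|E_0Z^2-1|\le\eta$, and $E_0Z^8$ is bounded. The remaining claims follow by applying Cauchy–Schwarz to $E[Z^r]=E_0[\ell Z^r]$ for $r=1,2,4$.

(ii) Work within $B$. The function $r\mapsto V(y+r\xi)$ is convex and Lipschitz, with subgradient $\langle\xi,b(y+r\xi)\rangle$. Therefore
$$V(y+\sqrt2\sigma\xi)-V(y+\sigma\xi)=\int_{\sigma^2}^{2\sigma^2}\frac{\langle\xi,b(y+\sqrt t\,\xi)\rangle}{2\sqrt t}\,dt.$$
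Let $y'=y+\sigma\xi'$, where $\xi'$ is an independent copy of $\xi$. Taking expectations gives
$$\frac1{|B|}\sum_{i\in B}d_i=\frac2{\sigma^2}E\big[V(y'+\sigma\xi)-V(y')\big].$$
Apply Lemma A.4 conditionally on $y'$, and note that
$$\sqrt{V(y')^2+\sigma^2}-V(y')\ge\frac{\sigma^2}{2\sqrt{\mathrm{sd}(y')^2+\sigma^2}}.$$
The result follows from $E[\mathrm{sd}(y')^2]\le s_B^2+\sigma^2$ and Jensen's inequality. ∎

All three lower bounds use one construction. Let $0<\tau\le2/5$, and let $H\subseteq\mathbb N$ either be empty or satisfy $|H|<v(2\Gamma\tau)$.

If $H$ is nonempty, take $|H|+1$ points shattered at scale $2\Gamma\tau$. Give each unit in $H$ its own point as a time-invariant characteristic $x_i$, and give the last point to all other units. Let $f\in\mathcal F$ equal the shattering levels on these points; it exists by Lemma A.2(i). If $H$ is empty, give all units the same characteristic and let $f=1$.

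Define a distribution $Q$ as follows.

- Set $T_{(k)}=k$, and draw the adopters from (1) with $f_k=f$.
- Independently, draw independent $y_{i,k}$ with mean zero and variance one. They are Laplace for $i\in H$ and normal otherwise.
- For $k\le K$, let $Y_{i,k}(\infty)=\sum_{l\le k}y_{i,l}$. Treatment adds $\tau$ from adoption onward.
- Let $S_{i,k}=Y_{i,k}-Y_{i,k-1}$, with $Y_{i,0}=0$.

Then $Q$ is a shift alternative. Let $N$ be the number of adopters outside $H$.

**Lemma A.6.** *Let $\Delta=\{\exp(4\Gamma\tau^2K/(\kappa n))-1\}^{1/2}$. If $\phi$ has level $\alpha'$ and $\alpha'+\Delta<1$, then for every $N_0\ge0$,*
$$E_Q[\phi]\le\Phi\big(\Phi^{-1}(\alpha'+\Delta)+\tau\sqrt{N_0}\big)+Q\{N>N_0\}.$$

*Proof.* The data are equivalent to $(S_{i,k})$ and $(I_k)$. Let $Q'$ be defined like $Q$, except that treatment affects only the units in $H$. Let $g$ be the Laplace density. Set $\ell_{i,k}=g(S_{i,k}-\tau)/g(S_{i,k})$ for $i\in H$, and $\ell_{i,k}=1$ otherwise. Then $|\ell_{i,k}-1|\le e^{\sqrt2\tau}-1\le2\tau$.

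Define a null distribution $P$ by first drawing $S$ with the law of $y$, and then selecting $I_k$ from $\mathcal R_k$ with probabilities proportional to $f(x_i)\ell_{i,k}$. These values are within $2\Gamma\tau$ of $f(x_i)$. By Lemma A.2(i), they are the values of a member of $\mathcal F$. Thus $P$ satisfies $H_0$ and Assumption 2.2.

Comparing densities gives
$$\frac{dQ'}{dP}=\prod_{k\le K}\zeta_k,\qquad\zeta_k=\frac{\sum_{i\in\mathcal R_k}f(x_i)\ell_{i,k}}{\sum_{i\in\mathcal R_k}f(x_i)}.$$
Under $P$, the variables $(\ell_{i,k})_i$ are independent with mean one, and they are independent of $(S_{\cdot,l},I_l)_{l<k}$. Given the latter, the second moment of $\zeta_k$ is at most $1+4\tau^2\Gamma/(\kappa n)$. Hence $E_P(dQ'/dP-1)^2\le\Delta^2$, which gives $E_{Q'}[\phi]\le\alpha'+\Delta$.

The adopters have the same law under $Q$ and $Q'$. Given the adopters, the two distributions differ by a shift of $\tau$ in $N$ independent standard normal coordinates. Apply the Neyman–Pearson lemma conditionally, and then apply Jensen's inequality to the concave function $u\mapsto\Phi(\Phi^{-1}(u)+\tau\sqrt{N_0})$. ∎

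### A.3 Proof of Theorem 3.2

**(a)** Condition (6) implies that $v$ is finite at every scale. Fix $\epsilon\in(0,1/(2\Gamma))$ and set
$$\eta=\epsilon/\sqrt K,\qquad\sigma=\epsilon,\qquad\delta=\epsilon^3.$$
Let $L$ be as in Lemma A.2(iii). Call a stratum *large* if it has at least $\epsilon|\mathcal R_k|/L$ units. The other strata have total $\omega$-mass at most $\Gamma\epsilon$. By (6), there is a nonrandom $n(\epsilon)$ such that all large strata are $c(\epsilon^4)$-admissible when $n\ge n(\epsilon)$.

Fix such an $n$, and fix a $k$ with $|\mathcal R_k|^{-1}\sum_iy_{i,k}^4\le\epsilon^{-4}$. Write $s_k^2=\mathrm{Var}_k(y_{\cdot,k})$, and otherwise drop the index $k$. Let $\omega(B)$ be the mass of stratum $B$, and let $\bar\omega_i=\omega(B)/|B|$ for $i\in B$. Step 1 and $f_k\ge1$ imply that
$$\Big|\sum_i(\omega_i-\bar\omega_i)w_i\Big|\le\delta\|w\|\quad\text{for all }w\in\mathbf R^{\mathcal R}. \tag{10}$$

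The mean $\mu=\sum_i\omega_iy_i$ satisfies $|\mu|\le\Gamma/\epsilon$. Applying (10) with $w_i=(y_i-\mu)^2$ gives
$$\sum_B\omega(B)s_B^2\le\sum_i\bar\omega_i(y_i-\mu)^2\le s_k^2+4\Gamma^2\epsilon.$$
Also $\sum_B\omega(B)s_B\le\Gamma/\epsilon$. Now apply (10) with $w=d$, followed by Lemma A.5 and Jensen's inequality:
$$
\begin{aligned}
\sum_i\omega_id_i&\ge\sum_{B\text{ large}}\frac{\omega(B)}{\sqrt{s_B^2+2\epsilon^2}}-2\epsilon^2\Big(\frac\Gamma\epsilon+2\epsilon\Big)-\epsilon^2\\
&\ge\frac{(1-\Gamma\epsilon)^{3/2}}{\sqrt{s_k^2+5\Gamma^2\epsilon}}-4\Gamma\epsilon.
\end{aligned}\tag{11}
$$

Choose $\epsilon=\epsilon_n\to0$ so slowly that $n\ge n(\epsilon_n)$ for large $n$ and $\epsilon_n^4K\to\infty$. This choice does not depend on the alternative. Under a local alternative, $\tau/\sigma\to0$, and the fourth-moment bound holds for all $k$ with probability tending to one. On that event, Lemma A.5(i), (11) and Jensen's inequality give
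$$\frac1{\sqrt K}\sum_k\big(E[Z_k\mid\mathcal H_k]-2\eta\big)\ge\frac{h(1-\Gamma\epsilon)^{3/2}}{\sqrt{K^{-1}\sum_ks_k^2+5\Gamma^2\epsilon}}-4h\Gamma\epsilon-3\epsilon-\frac{2h^2}{\epsilon^2\sqrt K}.$$
The right side tends to $h/s$ in probability.

By Lemma A.5(i), the conditional variances of the $Z_k$ tend to one uniformly, and their conditional fourth moments are bounded. The martingale central limit theorem shows that $K^{-1/2}\sum_k(Z_k-E[Z_k\mid\mathcal H_k])$ converges in law to $\nu$. This proves (a).

**(b)** There are $\epsilon>0$ and $\rho\in(0,1)$ such that $v(\epsilon/\sqrt K)\ge\rho n$ along a subsequence. Take $h=\epsilon/(2\Gamma)$ and $\tau=h/\sqrt K$. Construct $Q$ with $|H|=\lfloor\rho n\rfloor-1$ along the subsequence, and with $H=\emptyset$ elsewhere.

This is a local alternative with $s=1$. Indeed, $y_{\cdot,k}$ is independent of the weights, so $E|s_k^2-1|=O(n^{-1/2})$ uniformly in $k$. Also $Ey_{i,k}^4\le6$. By Markov's inequality for fourth powers, the average of $y_{i,k}^4$ over $\mathcal R_k$ exceeds $7$ with probability $O(n^{-2})$, and a union bound over $k$ applies.

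Consider large $n$ in the subsequence. At each of the first $\lfloor\rho K/2\rfloor$ adoptions, at least $\rho n/3$ units of $H$ are at risk. The adopter therefore belongs to $H$ with conditional probability at least $\rho/(3\Gamma)$. Comparison with a binomial variable shows that $N\le(1-\rho')K$ with probability tending to one, where $\rho'=\rho^2/(8\Gamma)$.

Finally, $\Delta\to0$ because $\tau^2K=h^2$. By Lemma A.6, the limiting power along the subsequence is at most
$$\Phi\big(h\sqrt{1-\rho'}-z_{1-\alpha}\big)<\Phi(h-z_{1-\alpha}).\qquad∎$$

### A.4 Proof of Theorem 3.3

**(a)** Use a single stratum and any $\sigma_n\to0$. Let $\eta_n\to0$ so slowly that $\eta_n\ge1/n$ and $v(\eta_n^2)\le\sqrt n$ for large $n$. For every $c>0$, the stratum is then eventually $c$-admissible. Drop the index $k=1$, and let $G$ be the distribution function of $y_i$.

First run the algorithm on $y$ in place of $S$. The variables $W_i=\Phi^{-1}(G(y_i))$ satisfy (8). Lemma A.3 gives
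$$E[V(y+\sqrt t\,\xi)]\ge E[y_1W_1]-o(1).$$
Let $i^*$ be uniform on $\mathbb N$, and draw $Z^*$ from row $i^*$ as in Step 4. The pair $(y_{i^*},Z^*)$ has marginals $G$ and $\nu$, and
$$E[y_{i^*}Z^*]\ge E[V(y+\sqrt t\,\xi)]-\sqrt2\sigma_n\ge E[y_1W_1]-o(1).$$

The couplings of $G$ and $\nu$ form a weakly compact set on which the expected product is continuous. Its unique maximizer is the increasing coupling, which is the law of $(y_1,W_1)$. Hence $\Phi(Z^*)-G(y_{i^*})\to0$ in probability. Since $\omega_i\le\Gamma/n$, the same holds with the adopter in place of $i^*$.

Shifting the adopter's statistic by $\tau$ changes the law by a likelihood ratio whose distribution does not depend on $n$. Convergence in probability is therefore preserved, so $\Phi(Z)-G(S_I)\to0$ under the alternative.

The weights are independent of $y$ and at most $\Gamma/n$. The weighted empirical distribution function of $y$ thus converges uniformly to $G$ in probability. It follows that both $\hat p_n$ and $p_n^*$ equal $1-G(S_I)+o_P(1)$.

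**(b)** If (6) fails, then $v(\gamma)=\infty$ for some $\gamma>0$. Take $\tau=\min\{2/5,\gamma/(2\Gamma)\}$ and $H=\mathbb N$. Then $Q$ is an alternative of the required form, with $N=0$ and $\Delta\to0$. Apply Lemma A.6 with $N_0=0$. ∎

### A.5 Proof of Theorem 3.4

**(a)** The single stratum $B=\mathcal R_k$ has $s_B^2\le2/\kappa$. Choose $\epsilon$, depending only on $\kappa$, so that the bound in Lemma A.5(ii) is at least $c_1=\frac12(2/\kappa+2)^{-1/2}$. For small $c$ and large $C$, the hypotheses make $B$ $c(\epsilon)$-admissible. Since $d_i\ge0$ and $\omega_i\ge1/(\Gamma|B|)$,
$$E[Z_k\mid\mathcal H_k]-2\eta\ge\frac{c_1\tau}\Gamma-3\eta-2\tau^2\ge\frac{c_1\tau}{2\Gamma}\ge\frac{c_1C}{2\Gamma\sqrt K}.$$
The variance of $K^{-1/2}\sum_k(Z_k-E[Z_k\mid\mathcal H_k])$ is bounded by an absolute constant. For large $C$, Chebyshev's inequality gives power at least $1-\alpha$.

**(b)** If $\tau\le c/\sqrt K$, apply Lemma A.6 with $H=\emptyset$ and $N_0=K$. In the other case, apply it with $H=\mathbb N$ and $N_0=0$. In both cases $\tau^2K/n\le c^2$ and $\tau\sqrt{N_0}\le c$. For small $c$, the power against $Q$ is therefore at most $3\alpha/2$.

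The event that $\sum_{i\le n}y_{i,k}^2\le2n$ for all $k$ has probability $1-O(1/n)$, again by Markov's inequality for fourth powers and a union bound. It depends only on $Y^{(n)}(\infty)$, so conditioning $Q$ on it gives a member of $\mathcal A(\tau)$. For $n\ge C$, the power against this member is at most $2\alpha$. ∎
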